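# No Spurious Local Minima up to the Convex Threshold: A Transfer Principle for Nonconvex Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored least squares recovers a rank-$r$ matrix without spurious local minima under a restricted isometry constant $\delta_{2r}<1/2$, and this bound is sharp. Convex recovery succeeds up to $\delta_{2r}<1/\sqrt2$. We show that the gap is caused by the choice of objective. For a general class of convex problems over positive semidefinite matrices, we give an explicit factored objective with $r+q$ columns. If the convex problem has a rank-$r$ solution and condition number $\kappa$, then this objective has no spurious local minima for every $q\ge C_0\kappa^2$. No isometry property is needed. In particular, $O(r)$ columns suffice for every fixed $\delta_{2r}<1/\sqrt2$. We also obtain guarantees for semidefinite programs in which neither the dimension nor the number of constraints appears. For $L$-smooth, $\mu$-strongly convex problems, a variant lowers the required search rank from $\frac14(L/\mu-1)^2r$ to $(2L/\mu+1)r$. A counterexample shows that both rank bounds are optimal up to constants over a broad class of objectives.

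## 1. Introduction

In low-rank matrix recovery, we observe $b=\mathcal A(M^\star)$, where $\mathcal A$ is linear and $M^\star\succeq0$ is an unknown $n\times n$ matrix of rank at most $r$. The convex approach minimizes the trace over all positive semidefinite matrices that fit the data. The nonconvex approach picks a search rank $p\ge r$ and applies local search to

$$\underset{W\in\mathbb R^{n\times p}}{\text{minimize}}\quad\|\mathcal A(WW^T)-b\|^2. \tag{1}$$

It uses far fewer variables, but it can stop at a spurious local minimum. The two approaches are usually compared under the following assumption.

**Definition 1 (Restricted isometry property).** The map $\mathcal A$ satisfies $(k,\delta)$-RIP if $(1-\delta)\|H\|_F^2\le\|\mathcal A(H)\|^2\le(1+\delta)\|H\|_F^2$ whenever $\operatorname{rank}H\le k$. The smallest such $\delta$ is denoted $\delta_k$.

Zhang, Sojoudi, and Lavaei (2019) found the sharp threshold $1/2$ for (1) when $p=r=1$. Their result has since been extended to all ranks.

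**Theorem 2 (Zhang, 2025b; McRae and Zhang, 2026).** *If $\delta_{p+r}<1/(1+\sqrt{r/p})$, then every second-order critical point of (1) satisfies $WW^T=M^\star$. The threshold is sharp.*

Convex recovery needs less. For $k\ge4r/3$, its sharp condition is $\delta_k<\sqrt{1-r/k}$ (Cai and Zhang, 2014), which reads $\delta_{2r}<1/\sqrt2$ at $k=2r$.

The obvious remedies do not close this gap. McRae and Zhang (2026) show that adding a nuclear norm penalty to the squared loss leaves the threshold of Theorem 2 unchanged. They also show that increasing $p$ can create spurious local minima, even when $\delta_{2r}$ is arbitrarily small. They ask whether convex and nonconvex recovery are fundamentally different, and single out the range $1/2<\delta_{2r}<1/\sqrt2$.

In this paper, we close the gap with a constant-factor increase in the search rank. This is a special case of a general principle, which turns a growth bound for a convex problem into a factored objective with no spurious local minima. The principle holds instance by instance. It covers nonsmooth losses, inequality constraints, and measurements with no isometry property.

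## 2. Main Results

Consider the convex problem

$$\underset{M\succeq0}{\text{minimize}}\quad\phi(M)\equiv\langle C,M\rangle+\sum_{i=1}^m\|\mathcal A_i(M)-b_i\|, \tag{2}$$

where each $\mathcal A_i$ maps symmetric matrices linearly into a Euclidean space. This form includes trace-regularized recovery, the $\ell_1$ loss, and exact penalties for semidefinite programs. Inequality constraints are included because $\max\{x,0\}=(x+|x|)/2$.

Choose matrices $B_i\succeq0$ such that

$$\|\mathcal A_i(uu^T)\|\le u^TB_iu\quad\text{for all }u\in\mathbb R^n,\qquad\text{and set}\quad\Lambda\equiv\Big\|\sum_iB_i\Big\|. \tag{3}$$

For an RIP map we can take $B_i=\sqrt2\,I$. For a scalar measurement $\langle A_i,M\rangle$ we can take $B_i=|A_i|\equiv(A_i^2)^{1/2}$.

Our objective has two blocks of variables, $X\in\mathbb R^{n\times r}$ and $Y\in\mathbb R^{n\times q}$. Writing $M=XX^T+YY^T$, we define

$$f(X,Y)\equiv\langle C,M\rangle+\sum_{i=1}^m\sqrt{\|\mathcal A_i(M)-b_i\|^2+\tfrac1q\langle B_i,YY^T\rangle^2}. \tag{4}$$

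The extra columns smooth each loss in proportion to their own size. The smoothing vanishes at $Y=0$, so it does not bias a rank-$r$ solution.

Below, $d(M,M')$ is the Bures distance, which is the smallest Frobenius distance between factors of $M$ and $M'$. It satisfies $d(M,M')^2\le\|M-M'\|_*$. Second-order critical points are defined in Section 4.3, and they include all local minima.

**Theorem 3 (Transfer principle).** *Let $r,q\ge1$, let $(X,Y)$ be a second-order critical point of (4), and let $M=XX^T+YY^T$. Then, for every $M^\star\succeq0$ of rank at most $r$,*

$$\phi(M)\le f(X,Y)\le\phi(M^\star)+\frac{40\Lambda}{\sqrt q}\,d(M,M^\star)^2. \tag{5}$$

*Suppose further that, for some $\gamma>0$ and $\nu\ge0$,*

$$\phi(M')\ge\phi(M^\star)+\gamma\,d(M',M^\star)^2-\nu\qquad\text{for all }M'\succeq0. \tag{6}$$

*If $q\ge(80\Lambda/\gamma)^2$, then $d(M,M^\star)^2\le2\nu/\gamma$. In particular, if $\nu=0$, then $M=M^\star$ and $(X,Y)$ is a global minimum of $f$.*

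Hypothesis (6) concerns only the convex problem, and we call $\kappa=\Lambda/\gamma$ its condition number.

Success of the convex problem is also necessary. Suppose that $\phi(M')<\phi(M^\star)$, and take $YY^T=M'$. For large $q$ we then have $f(0,Y)\le\phi(M')+\Lambda\operatorname{tr}M'/\sqrt q<\phi(M^\star)$.

If a smooth objective is preferred, append a constant coordinate $\nu/m$ to each residual. This makes $f$ real analytic and adds at most $\nu$ to the slack in (6).

Our first application reaches the convex RIP threshold. Throughout, $C_0$ is a sufficiently large absolute constant.

**Corollary 4 (The convex RIP threshold).** *Let $k>r$, and let $\mathcal A$ satisfy $(k,\delta)$-RIP with $\theta\equiv\delta/\sqrt{1-r/k}<1$. Let $b=\mathcal A(M^\star)+\xi$, where $M^\star\succeq0$ has rank at most $r$. Set $\lambda=\sqrt r/(\sqrt8\,k)$ and*

$$f(X,Y)=\sqrt{\|\mathcal A(XX^T+YY^T)-b\|^2+\tfrac2q\|Y\|_F^4}+\lambda\big(\|X\|_F^2+\|Y\|_F^2\big).$$

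*If $q\ge C_0k^2/(r(1-\theta)^2)$, then every second-order critical point satisfies*

$$\|XX^T+YY^T-M^\star\|_*\le\frac{23\,k}{(1-\theta)\sqrt r}\,\|\xi\|.$$

*The same holds for a rectangular ground truth $N^\star\in\mathbb R^{n_1\times n_2}$ of rank at most $r$. In that case $n=n_1+n_2$, the weight $\lambda$ is halved, and both the measurements and the error refer to the upper right block of $XX^T+YY^T$.*

Thus, for $\delta_{2r}<1/\sqrt2$ and $\xi=0$, there are no spurious local minima at any search rank above a constant multiple of $r$. The order of RIP that is required does not grow with the search rank.

Our second application is to general semidefinite programs.

**Corollary 5 (Semidefinite programs).** *Consider minimizing $\langle C,M\rangle$ subject to $\langle A_i,M\rangle=b_i$ and $M\succeq0$. Suppose that the solution $M^\star$ is unique and has rank $r$, with $1\le r<n$. Suppose that some $y$ gives a matrix $S=C-\sum_iy_iA_i\succeq0$ of rank $n-r$ with $SM^\star=0$. Choose positive weights $\rho_i\ge2|y_i|$, and form (4) from*

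$$\phi(M)=\langle C,M\rangle+\sum_i\rho_i|\langle A_i,M\rangle-b_i|,\qquad B_i=\rho_i|A_i|.$$

*Let $g$ be the smallest positive eigenvalue of $S$, let $\chi=\operatorname{tr}M^\star/\lambda_r(M^\star)$, and let*

$$\sigma=\min\Big\{\sum_i\rho_i|\langle A_i,K\rangle|:\ K=K^T,\ \operatorname{range}K\subseteq\operatorname{range}M^\star,\ \|K\|_*=1\Big\}.$$

*Then $\sigma>0$, and every second-order critical point recovers $M^\star$ provided that*

$$q\ge C_0\left(\frac\Lambda\sigma+\frac{\chi\Lambda^3}{\sigma^2g}\right)^2.$$

The next example has about $n^2/2$ constraints, yet its condition number is independent of $n$. Split $n$ vertices into $r\ge2$ hidden communities of size $s=n/r$. Draw edges independently, with probability $\alpha$ within communities and $\beta<\alpha$ across them. Let $A$ be the adjacency matrix with its diagonal set to $\alpha$. Let $M^\star_{ij}=1$ if $i$ and $j$ share a community, and $M^\star_{ij}=0$ otherwise. With $\omega=\alpha-\beta$, define

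$$\phi(M)=\Big\langle\tfrac{\alpha+\beta}2\mathbf 1\mathbf 1^T-A,\,M\Big\rangle+\omega s\sum_i|M_{ii}-1|+\omega\sum_{i<j}\big(|M_{ij}|-M_{ij}\big). \tag{7}$$

In (3), use $\omega s\,e_ie_i^T$ for the diagonal terms and $\frac\omega2(e_ie_i^T+e_je_j^T)$ for the others.

**Corollary 6 (Community detection).** *Suppose that $\omega^2s\ge C_0\alpha(r+\log n)$. With probability at least $1-1/n$, for all $q\ge C_0r^2$, every second-order critical point of (4) recovers $M^\star$.*

When the convex objective is smooth, the same splitting of the columns works with a polynomial penalty and much smaller constants.

**Theorem 7 (Linear overparameterization).** *Let $\psi$ be a twice continuously differentiable, $L$-smooth, $\mu$-strongly convex function on symmetric matrices. Suppose that its minimizer $M^\star$ over $M\succeq0$ has rank at most $r$. If $q>2rL/\mu$, then every second-order critical point of*

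$$\psi(XX^T+YY^T)+\frac{\mu}{8r}\|Y\|_F^4$$

*satisfies $XX^T=M^\star$ and $Y=0$.*

Without the penalty, the sharp requirement is $p>\frac14(L/\mu-1)^2r$ (Zhang, 2025a; McRae and Zhang, 2026).

Finally, no other way of combining the residual norm with the Gram matrix of the factor improves these ranks by more than a constant factor.

**Theorem 8 (Sharpness).** *For all $p\ge r\ge1$, there exist a rank-$r$ matrix $M^\star\succeq0$ and a map $\mathcal A$ with the following properties.*

- *The function $\frac12\|\mathcal A(M-M^\star)\|^2$ has $L/\mu=4(1+p/r)$.*
- *For a suitable $\lambda$, the function $\|\mathcal A(M-M^\star)\|+\lambda\operatorname{tr}M$ satisfies (3) and (6) with $\nu=0$ and $(\Lambda/\gamma)^2=16(p+r)$.*
- *Let $G$ be nondecreasing in its first argument, and let $F(W)=G(\|\mathcal A(WW^T-M^\star)\|,\,W^TW)$ be continuous and coercive on $\mathbb R^{n\times p}$. Then $F$ has a local minimum with $\langle WW^T,M^\star\rangle=0$.*

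## 3. Related work

### 3.1 No spurious local minima under RIP

Bhojanapalli et al. (2016) proved the absence of spurious local minima in (1) for small RIP constants. Zhang, Sojoudi, and Lavaei (2019) obtained the sharp constant by optimizing over counterexamples. Zhang (2025a,b) and McRae and Zhang (2026) extended the sharp theory to overparameterization, noise, and nuclear norm regularization. These results keep the objective fixed, so their counterexamples do not apply to (4).

Zhang (2026) proved that the *global* minima of the rank-restricted LASSO attain the convex RIP threshold. Corollary 4 attains it for all second-order critical points, using a different objective.

### 3.2 Factored semidefinite programs

General guarantees for the factorization of Burer and Monteiro (2003) require a search rank of about $\sqrt{2m}$ for $m$ constraints (Boumal et al., 2016; Bhojanapalli et al., 2018). For the standard factorization, this is essentially tight (Waldspurger and Waters, 2020).

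Smaller ranks are known to suffice for special structures. These include two-community detection (Bandeira et al., 2016), synchronization (McRae and Boumal, 2024; Rakoto Endor and Waldspurger, 2024), and rank-one measurements (McRae, 2026). On their own problems, such analyses can give better bounds than Theorem 3.

We test a critical point against a random direction, as in Mei et al. (2017) and McRae and Boumal (2024). Mei et al. obtain an additive error that decreases with the search rank. In (5), the error is instead proportional to the squared distance from $M^\star$. This is what yields exact recovery.

### 3.3 Smoothing and regularization

The unsquared loss in Corollary 4 is that of the square-root LASSO (Belloni et al., 2011). Tying a smoothing parameter to the tail of the current iterate is an idea from iteratively reweighted least squares (Daubechies et al., 2010; Fornasier et al., 2011). Ding and Wang (2023) study a closely related condition number for nonsmooth convex recovery.

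Particular algorithms are known to work at a rank linear in $L/\mu$ (Liu and Barber, 2020; Axiotis and Sviridenko, 2022). Theorem 7 obtains this dependence for a fixed objective, without reference to any algorithm.

## 4. Preliminaries

### 4.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For $B\succeq0$ and a vector or matrix $U$, we define the seminorm $\|U\|_B^2=\operatorname{tr}(U^TBU)$.

Apply (3) to $u+v$ and $u-v$, and then optimize over rescalings $(cu,v/c)$. This gives

$$\|\mathcal A_i(uv^T+vu^T)\|\le2\|u\|_{B_i}\|v\|_{B_i}. \tag{8}$$

For vectors $R\ne0$ and $\Delta$, concavity of the square root gives

$$\|R+\Delta\|\le\|R\|+\frac{\langle R,\Delta\rangle}{\|R\|}+\frac{\|\Delta\|^2}{2\|R\|}. \tag{9}$$

### 4.2 The Bures distance

Let $M=WW^T$ and $M^\star=ZZ^T$, where $W$ has $p$ columns and $Z$ has $r\le p$ columns. Then

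$$d(M,M^\star)^2=\min_{OO^T=I_r}\|W-ZO\|_F^2=\operatorname{tr}M+\operatorname{tr}M^\star-2\operatorname{tr}\big[(Z^TMZ)^{1/2}\big].$$

The inequality of Powers and Størmer (1970) states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_*$ for $P,Q\succeq0$. Hence $d(M,M^\star)^2\le\|M-M^\star\|_*$.

We need a refinement. Let $\Pi$ be the projector onto the range of $M^\star\neq0$, and let $\lambda_+$ be the smallest positive eigenvalue of $M^\star$. Set

$$\tau=\operatorname{tr}[(I-\Pi)M],\qquad K=\Pi M\Pi-M^\star.$$

The formula for $d$ gives $d(M,M^\star)^2=\tau+d(\Pi M\Pi,M^\star)^2$. Therefore

$$d(M,M^\star)^2\le\tau+\min\{\|K\|_*,\ \|K\|_F^2/\lambda_+\}. \tag{10}$$

For the second bound in the minimum, work on the range of $\Pi$ with $P=\Pi M\Pi$ and $Q=M^\star$. If $Pu=au$ and $Qv=cv$, then $u^T(P-Q)v=(\sqrt a+\sqrt c)\,u^T(P^{1/2}-Q^{1/2})v$, and $c\ge\lambda_+$.

### 4.3 Local optimality

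We call $w$ a *second-order critical point* of $f$ if every smooth curve $c$ with $c(0)=w$ satisfies

$$\liminf_{\alpha\to0}\frac{f(c(\alpha))-f(w)}{\alpha^2}\ge0. \tag{11}$$

Every local minimum satisfies (11). Where $f$ is twice continuously differentiable, (11) is equivalent to $\nabla f(w)=0$ and $\nabla^2f(w)\succeq0$.

## 5. Main idea: Following the convex path on average

In the convex problem, we can move from $M$ straight toward $M^\star$. A factored point cannot do so, because the segment may have too high a rank. We replace the segment by a random curve of factors whose *mean* lies on it.

The random error is spread over the $q$ columns of $Y$, so its variance is proportional to the size of $YY^T$ divided by $q$. The curvature of each loss in (4) is at most $\sqrt q$ divided by that same size. Their product is of order $1/\sqrt q$ at every scale.

### 5.1 Proof of Theorem 3

Fix a second-order critical point $(X,Y)$ and write $\epsilon=q^{-1/2}$. Define

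$$s_i=\|Y\|_{B_i}^2,\qquad R_i=\big(\mathcal A_i(M)-b_i,\ \epsilon s_i\big),$$

so that $f(X,Y)=\langle C,M\rangle+\sum_i\|R_i\|$. Define the weights

$$w_i=\begin{cases}\epsilon s_i/\|R_i\|&\text{if }R_i\ne0,\\1&\text{if }R_i=0,\end{cases}\qquad\text{and set}\quad B=\sum_iw_iB_i.$$

Since $0\le w_i\le1$, we have $0\preceq B\preceq\Lambda I$.

**Lemma 9 (Random curve).** *For every $Z\in\mathbb R^{n\times r}$, we have $f(X,Y)\le\phi(ZZ^T)+5\epsilon\|Z-X\|_B^2$.*

*Proof.* Let $D=Z-X$. Let $V\in\mathbb R^{q\times r}$ have independent entries equal to $\pm\epsilon$ with equal probability, so that $\mathbb E\,V^TV=I$. For $t=\alpha^2<1$, set

$$X_\alpha=X+tD,\qquad Y_\alpha=\sqrt{1-t}\,(Y+\alpha DV^T).$$

For each of the finitely many values of $V$, this is a smooth curve through $(X,Y)$.

Define the mean-zero matrices

$$E_1=DV^TY^T+YVD^T,\qquad E_2=D(V^TV-I)D^T.$$

The identity $X_\alpha X_\alpha^T+t(1-t)DD^T=(1-t)XX^T+tZZ^T$ gives

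$$X_\alpha X_\alpha^T+Y_\alpha Y_\alpha^T=tZZ^T+(1-t)(M+\alpha E_1+tE_2). \tag{12}$$

Hence the $i$th residual along the curve is

$$R_i(\alpha)=t\big(\mathcal A_i(ZZ^T)-b_i,\ 0\big)+(1-t)(R_i+\alpha\zeta_i+t\eta_i), \tag{13}$$

where

$$\zeta_i=\big(\mathcal A_i(E_1),\ \epsilon\langle B_i,E_1\rangle\big),\qquad\eta_i=\big(\mathcal A_i(E_2),\ \epsilon\|DV^T\|_{B_i}^2\big).$$

We have $\mathbb E\zeta_i=0$ and $\mathbb E\eta_i=(0,\epsilon\|D\|_{B_i}^2)$.

Let $d_j$ and $y_l$ be the columns of $D$ and $Y$. Then

$$E_1=\sum_{l,j}V_{lj}(d_jy_l^T+y_ld_j^T),\qquad E_2=\sum_{j<j'}(V^TV)_{jj'}(d_jd_{j'}^T+d_{j'}d_j^T).$$

In each sum, the coefficients are uncorrelated, with mean zero and variance $\epsilon^2$. By (8) and $\epsilon\le1$,

$$\mathbb E\|\zeta_i\|^2\le8\epsilon^2s_i\|D\|_{B_i}^2,\qquad\mathbb E\|\mathcal A_i(E_2)\|^2\le2\epsilon^2\|D\|_{B_i}^4. \tag{14}$$

We claim that every $i$ satisfies

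$$\mathbb E\|R_i+\alpha\zeta_i+t\eta_i\|\le\|R_i\|+5t\epsilon w_i\|D\|_{B_i}^2+O(|\alpha|^3). \tag{15}$$

If $R_i\ne0$, apply (9). The linear term has mean $t\epsilon w_i\|D\|_{B_i}^2$. By (14), the quadratic term has mean at most $4t\epsilon w_i\|D\|_{B_i}^2+O(|\alpha|^3)$.

If $R_i=0$, then $s_i=0$, so $\zeta_i=0$ by (14). The left side of (15) is then $t\,\mathbb E\|\eta_i\|\le(1+\sqrt2)t\epsilon\|D\|_{B_i}^2$, and $w_i=1$. This proves the claim.

Combining (12), (13), and (15) with the triangle inequality yields

$$\mathbb Ef(X_\alpha,Y_\alpha)\le(1-t)f(X,Y)+t\phi(ZZ^T)+5t\epsilon\|D\|_B^2+O(|\alpha|^3).$$

Subtract $f(X,Y)$, divide by $t$, and apply (11) to each curve. ∎

Lemma 9 measures the distance from $X$ alone. The next lemma will show that $X$ carries the dominant part of $M$.

**Lemma 10 (Rotation).** *We have $X^TBY=0$. Moreover, $\|Yv\|_B^2\le3\|Xu\|_B^2$ for all unit vectors $u\in\mathbb R^r$ and $v\in\mathbb R^q$.*

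*Proof.* Write $x=Xu$ and $y=Yv$. Multiply $[X,Y]$ on the right by a rotation through angle $\alpha$ in the plane spanned by $(u,0)$ and $(0,v)$. This leaves $M$ unchanged and replaces $y$ by $y\cos\alpha-x\sin\alpha$. So $s_i$ changes by

$$-2\alpha\,x^TB_iy+\alpha^2\big(\|x\|_{B_i}^2-\|y\|_{B_i}^2\big)+O(|\alpha|^3).$$

If $R_i\ne0$, then (9) and $(x^TB_iy)^2\le s_i\|x\|_{B_i}^2$ show that $\|R_i\|$ increases by at most

$$\epsilon w_i\Big[-2\alpha\,x^TB_iy+\alpha^2\big(3\|x\|_{B_i}^2-\|y\|_{B_i}^2\big)\Big]+O(|\alpha|^3).$$

If $R_i=0$, then $B_iy=0$ and the increase is $\epsilon\sin^2\!\alpha\,\|x\|_{B_i}^2$, so the same bound holds.

Summing over $i$, we find that $f$ increases by at most

$$\epsilon\Big[-2\alpha\,x^TBy+\alpha^2\big(3\|x\|_B^2-\|y\|_B^2\big)\Big]+O(|\alpha|^3).$$

By (11), the coefficient of $\alpha$ is zero and the coefficient of $\alpha^2$ is nonnegative. ∎

*Proof of Theorem 3.* The inequality $\phi(M)\le f(X,Y)$ is immediate.

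Write $W=[X,Y]$ and $M^\star=Z_0Z_0^T$ with $Z_0\in\mathbb R^{n\times r}$. Choose $O$ with orthonormal rows such that $\|W-Z_0O\|_F=d(M,M^\star)$. Set $e=\|W-Z_0O\|_B$, so that $e^2\le\Lambda\,d(M,M^\star)^2$.

By Lemma 10, the matrix $W^TBW$ is block diagonal, and every eigenvalue of $X^TBX$ is at least one third of every eigenvalue of $Y^TBY$. So the $q$ smallest eigenvalues of $W^TBW$ sum to at least $\|Y\|_B^2/3$. By the Eckart–Young theorem, this sum is the squared distance from $B^{1/2}W$ to the matrices of rank at most $r$. Since $B^{1/2}Z_0O$ is such a matrix, $\|Y\|_B^2\le3e^2$. Hence

$$\|[X,0]-Z_0O\|_B\le e+\|Y\|_B\le(1+\sqrt3)e.$$

Let $O_1$ consist of the first $r$ columns of $O$. The square of the left side equals

$$\|X\|_B^2+\|Z_0\|_B^2-2\langle Z_0^TBX,O_1\rangle.$$

We have $\|O_1\|\le1$, and a linear function attains its maximum over the spectral norm ball at an orthogonal matrix $Q$. So $Z=Z_0Q$ satisfies $ZZ^T=M^\star$ and $\|Z-X\|_B\le(1+\sqrt3)e$. Lemma 9 now gives (5), because $5(1+\sqrt3)^2<40$.

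If (6) holds and $q\ge(80\Lambda/\gamma)^2$, then $\gamma d^2-\nu\le\gamma d^2/2$, where $d=d(M,M^\star)$. For $\nu=0$, this gives $M=M^\star$. Then (5) gives $f(X,Y)=\phi(M^\star)$, which is a lower bound for $f$ everywhere. ∎

### 5.2 Proof of Theorem 7

Write $M=XX^T+YY^T$, $S=\nabla\psi(M)$, $s=\|Y\|_F^2$, and $\beta=\mu/(4r)$. The first-order conditions are

$$SX=0,\qquad SY=-\beta sY.$$

We first show that $XX^T$ is a best rank-$r$ approximation of $M$. This is clear if $s=0$. If $s>0$, then $X^TY=0$, because the two ranges lie in different eigenspaces of $S$. The rotation of Lemma 10 fixes $M$ and changes $s$ by $\sin^2\!\alpha\,(\|Xu\|^2-\|Yv\|^2)$. Hence $\|Yv\|\le\|Xu\|$ for all unit $u$ and $v$, which proves the assertion.

Let $y$ be the shortest column of $Y$, so that $\|y\|^2\le s/q$. Perturb this column in a direction $z\in\ker M$. The second-order condition gives

$$0\le z^TSz+\beta s\|z\|^2+\tfrac L2\|zy^T+yz^T\|_F^2\le z^TSz+(\beta+L/q)\,s\|z\|^2.$$

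Let $\Pi_0$ and $\Pi_1$ project onto $\ker M$ and $\ker X^T$. The range of $X$, the range of $Y$, and $\ker M$ are orthogonal invariant subspaces of $S$. Therefore

$$S\succeq-\beta s\,\Pi_1-(Ls/q)\,\Pi_0.$$

Set $e=\sqrt r\,\|M-M^\star\|_F$. The matrix $\Pi_0M^\star\Pi_0=\Pi_0(M^\star-M)\Pi_0$ has rank at most $r$, so $\langle\Pi_0,M^\star\rangle\le e$. In the same way, $\langle\Pi_1,M^\star\rangle\le\sqrt r\,\|M^\star-XX^T\|_F\le2e$, where the last step uses the best-approximation property.

Strong convexity and the optimality of $M^\star$ give $\langle S,M-M^\star\rangle\ge\mu\|M-M^\star\|_F^2=4\beta e^2$. Since $\langle S,M\rangle=-\beta s^2$, we obtain

$$4\beta e^2\le-\beta s^2+(2\beta+L/q)\,se\le\frac{(2\beta+L/q)^2}{4\beta}\,e^2.$$

By hypothesis $L/q<2\beta$, so $e=0$. Thus $M=M^\star$ has rank at most $r$, which forces $XX^T=M$ and $Y=0$. ∎

## 6. A counterexample for all objectives

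We use the identity-minus-rank-one construction of Cai and Zhang (2014) and Zhang (2025b), tuned so that one instance defeats every choice of $G$.

We need one standard fact, which is also used in Section 7. For a matrix $H$, let $h_1$ be the sum of its $r$ largest singular values and $h_2$ the sum of the rest. If $\operatorname{rank}N^\star\le r$, then Mirsky's inequality gives

$$\|N^\star+H\|_*\ge\sum_j|\sigma_j(N^\star)-\sigma_j(H)|\ge\|N^\star\|_*-h_1+h_2. \tag{16}$$

*Proof of Theorem 8.* Let $n=p+r$, and let $M^\star$ be a rank-$r$ orthogonal projector. Set $c=r/(2n)$, $\mu=c/2$, and $P=M^\star-cI$. Choose $\mathcal A$ so that

$$\|\mathcal A(H)\|^2=\|H\|_F^2-a\langle P,H\rangle^2,\qquad a=\frac{1-\mu}{\|P\|_F^2}.$$

This form has eigenvalues $\mu=r/(4n)$ and $L=1$, which proves the first property.

For the second, take $\lambda=\frac12\sqrt{\mu/r}=1/(4\sqrt n)$ and $H=M-M^\star$. Then $\|\mathcal A(H)\|\ge2\lambda h_1$. By (16),

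$$\|\mathcal A(H)\|+\lambda\operatorname{tr}H\ge\lambda\|H\|_*\ge\lambda\,d(M,M^\star)^2.$$

So we can take $\gamma=\lambda$ and $\Lambda=1$.

For the third, let $W_0$ minimize $F$ over the subspace $\{W:M^\star W=0\}$. Consider any $W$, and write

$$M=WW^T,\qquad t=\langle M,M^\star\rangle\ge0,\qquad v=c\operatorname{tr}M+(1-c)r.$$

Then

$$\|\mathcal A(M-M^\star)\|^2=\|M\|_F^2+r-av^2+t\,(2av-2-at). \tag{17}$$

The first three terms depend only on $W^TW$. Using $pc=r(1-2c)/2$, we compute

$$(1-\mu)(1-c)r-\|P\|_F^2=\tfrac c2(1-c)r-pc^2=\tfrac12rc^2>0.$$

Hence $av\ge a(1-c)r>1$. The last term of (17) is therefore nonnegative for all $W$ near $W_0$, where $t$ is small.

The kernel of $M^\star$ has dimension $p$, so there is a $W'$ with $M^\star W'=0$ and $W'^TW'=W^TW$. By (17), its residual is no larger than that of $W$. Thus $F(W)\ge F(W')\ge F(W_0)$, and $W_0$ is a local minimum. ∎

## 7. Growth bounds for the convex problems

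It remains to verify growth in each application. These arguments concern only the convex problems.

### 7.1 Proof of Corollary 4

The next lemma is a quantitative form of the theorem of Cai and Zhang (2014), and its proof uses their polytope decomposition.

**Lemma 11.** *With $\theta$ and $\lambda$ as in Corollary 4, set $\gamma=(1-\theta)\lambda/2$. If $\operatorname{rank}N^\star\le r$, then every $H$ satisfies*

$$\|\mathcal A(H)\|+\lambda\big(\|N^\star+H\|_*-\|N^\star\|_*\big)\ge\gamma\|H\|_*.$$

*Proof.* Assume $H\ne0$. Let $t=k/r$, $h=\max\{h_1,h_2\}$, and $a=h/(k-r)$. Let $H_0$ contain the $r$ leading singular components of $H$, together with the $j$ further components whose singular values exceed $a$.

The remaining singular values are at most $a$ and sum to at most $(k-r-j)a$. The polytope $\{x:0\le x_l\le1,\ \sum_lx_l\le k-r-j\}$ has vertices with entries in $\{0,1\}$. So $H-H_0=\mathbb EU$, where $U$ is a random sum of at most $k-r-j$ of the remaining components, each rescaled to singular value $a$. In particular, $\mathbb E\|U\|_F^2\le ah_2$.

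Every matrix in the span of $H_0$ and $U$ has rank at most $k$. So RIP gives

$$\langle\mathcal A(H_0),\mathcal A(H_0+U)\rangle\ge\|H_0\|_F^2-\delta\|H_0\|_F\|H_0+U\|_F.$$

Taking expectations and using $\|\mathcal A(H_0)\|\le\sqrt2\|H_0\|_F$ yields

$$\sqrt2\,\|\mathcal A(H)\|\ge\|H_0\|_F-\delta\sqrt{\|H_0\|_F^2+ah_2}.$$

The right side increases with $\|H_0\|_F$, which is at least $h_1/\sqrt r$. Therefore

$$x\equiv\sqrt{2r}\,\|\mathcal A(H)\|\ge h_1-\theta\sqrt{\big((t-1)h_1^2+hh_2\big)/t}.$$

If $h_2\ge h_1$, this gives $x\ge\max\{0,h_1-\theta h_2\}\ge(h_1-\theta h_2)/(2t)$. If $h_2<h_1$, the square root is at most $h_1-(h_1-h_2)/(2t)$, so $x\ge(1-\theta)h_1+\theta(h_1-h_2)/(2t)$. In both cases,

$$x+\frac{h_2-h_1}{2t}\ge\frac{(1-\theta)h}{2t}\ge\frac{(1-\theta)\|H\|_*}{4t}.$$

Divide by $\sqrt{2r}$, note that $\lambda=1/(2t\sqrt{2r})$, and apply (16). ∎

*Proof of Corollary 4.* Both objectives are instances of (4) with $m=1$ and $B_1=\sqrt2\,I$.

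In the semidefinite case, set $e=\|M-M^\star\|_*$ and $z=0$. Then $d(M,M^\star)^2\le e$.

In the rectangular case, let $N$ be the upper right block of $M$. Set $e=\|N-N^\star\|_*$ and $z=\operatorname{tr}M-2\|N\|_*\ge0$. Take a thin singular value decomposition $N^\star=U\Sigma V^T$, and define

$$E_\pm=\tfrac1{\sqrt2}\begin{bmatrix}U\\\pm V\end{bmatrix},\qquad M^\star=2E_+\Sigma E_+^T.$$

Then $M^\star$ has upper right block $N^\star$ and trace $2\|N^\star\|_*$. In the basis $E_+$, the matrix $K$ of (10) is

$$E_+^TME_+-2\Sigma=E_-^TME_-+U^T(N-N^\star)V+V^T(N-N^\star)^TU.$$

This is a positive semidefinite matrix plus a matrix of nuclear norm at most $2e$. So $\|K\|_*\le\operatorname{tr}K+4e$, and (10) gives

$$d(M,M^\star)^2\le\operatorname{tr}M-\operatorname{tr}M^\star+4e\le z+6e.$$

In both cases, Lemma 11 and $\gamma\le\lambda/2$ give the first inequality below, and (5) gives the second:

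$$\gamma(e+z)-2\|\xi\|\le\phi(M)-\phi(M^\star)\le\frac{240\sqrt2}{\sqrt q}(e+z).$$

The hypothesis on $q$ makes the last coefficient at most $\gamma/2$. Hence $e\le4\|\xi\|/\gamma$, which implies the stated bound. ∎

### 7.2 Proof of Corollary 5

If $\sigma=0$, then some $K\ne0$ makes both $M^\star\pm K$ feasible. Both have the same cost as $M^\star$, because $\langle S,K\rangle=0$. This contradicts uniqueness, so $\sigma>0$.

Write $|H|_\rho=\sum_i\rho_i|\langle A_i,H\rangle|$. By (3), $|H|_\rho\le\Lambda\|H\|_*$, so $u\equiv\Lambda/\sigma\ge1$. Fix $M\succeq0$, and define $\tau$ and $K$ as in (10). Since $\rho_i\ge2|y_i|$,

$$\Delta\equiv\phi(M)-\phi(M^\star)\ge g\tau+\tfrac12|M-M^\star|_\rho.$$

Splitting a factor of $M$ along $\Pi$ and $I-\Pi$ shows that

$$\|M-\Pi M\Pi\|_*\le\tau+2\sqrt{\tau\operatorname{tr}(\Pi M\Pi)}.$$

Set $x=\|K\|_*$, so that $\operatorname{tr}(\Pi M\Pi)\le\operatorname{tr}M^\star+x$. Then

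$$x\le\frac{|K|_\rho}\sigma\le\frac{2\Delta}\sigma+u\tau+2u\sqrt{\tau\operatorname{tr}M^\star}+2u\sqrt{\tau x}.$$

The last term is at most $x/2+2u^2\tau$. Hence

$$x\le4\Delta/\sigma+6u^2\tau+4u\sqrt{\tau\operatorname{tr}M^\star}.$$

So either $x\le8\Delta/\sigma+12u^2\tau$ or $x^2\le64u^2\tau\operatorname{tr}M^\star$. In both cases, (10) and $\chi\ge1$ give

$$d(M,M^\star)^2\le\frac{8\Delta}\sigma+65u^2\chi\tau\le\Big(\frac8\sigma+\frac{65u^2\chi}g\Big)\Delta.$$

This is (6) with $\nu=0$, and Theorem 3 applies. ∎

### 7.3 Proof of Corollary 6

We use the standard dual certificate for this type of relaxation; compare Hajek et al. (2016). Write $Q=\frac{\alpha+\beta}2\mathbf 1\mathbf 1^T-A$. Its entries have mean $-\omega/2$ within communities and $\omega/2$ across them.

With probability at least $1-1/n$, both of the following hold:

- For each vertex $i$ and each community, the average of $Q_{ij}$ over $j$ in that community is within $\omega/20$ of its mean.
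- $\|Q-\mathbb EQ\|\le\omega s/5$.

The first follows from Bernstein's inequality and a union bound. For the second, we use Theorem 5.2 of Lei and Rinaldo (2015): if edges are independent with probabilities at most $\alpha$, and $\alpha n\ge\log n$, then $\|A-\mathbb EA\|=O(\sqrt{\alpha n})$ with probability at least $1-n^{-2}$. Our hypothesis implies both $\alpha n\ge\log n$ and $\omega^2s^2\ge C_0\alpha n$.

Let $\Pi=M^\star/s$, and let the subscript "out" denote the part of a matrix outside the diagonal blocks. Let $y_i$ be the sum of $Q_{ij}$ over the community of $i$. Define

$$\Gamma=\Pi Q_{\rm out}+Q_{\rm out}\Pi-\Pi Q_{\rm out}\Pi,\qquad S=Q-\operatorname{diag}(y)-\Gamma.$$

Then $0.45\,\omega s\le-y_i\le0.55\,\omega s$. The matrix $\Gamma$ vanishes on the diagonal blocks, and its other entries lie in $[0.35\,\omega,\,0.65\,\omega]$. By construction $S\Pi=0$, and $(I-\Pi)\,\mathbb EQ=0$. Therefore

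$$S=(I-\Pi)\big(Q-\mathbb EQ-\operatorname{diag}(y)\big)(I-\Pi)\succeq\frac{\omega s}4(I-\Pi).$$

Substitute $Q=S+\operatorname{diag}(y)+\Gamma$ into (7). With $\|\cdot\|_1$ denoting the entrywise norm, this gives

$$\phi(M)-\phi(M^\star)\ge\frac{\omega s}4\,T,\qquad T\equiv\tau+\sum_i|M_{ii}-1|+\frac{\|M_{\rm out}\|_1}s.$$

Now express $K$ in the basis of normalized community indicators. Its off-diagonal entries have absolute sum at most $\|M_{\rm out}\|_1/s$. Its $l$th diagonal entry is the sum of $M_{ii}-1$ over community $l$, minus a number $\tau_l\ge0$, where $\sum_l\tau_l=\tau$.

Hence $\|K\|_*\le T$, and (10) gives $d(M,M^\star)^2\le2T$. So (6) holds with $\gamma=\omega s/8$ and $\nu=0$. Finally, $\Lambda\le\omega s+\omega n/2\le\omega n$. Thus $\Lambda/\gamma\le8r$, and Theorem 3 applies. ∎

## 8. Conclusions

A convex problem of the form (2), with a rank-$r$ solution and condition number $\kappa$, has an explicit factored formulation with $r+O(\kappa^2)$ columns and no spurious local minima. For matrix recovery, this raises the RIP threshold from $1/2$ to the convex value $1/\sqrt2$ while keeping $O(nr)$ variables.

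The results have three limitations. The absolute constants derived from Theorem 3 are large, and the search rank in Corollary 4 diverges as $\delta$ approaches the threshold. Our noise bound is stated in terms of $\|\xi\|$, so for random noise it does not give the optimal statistical rate in terms of $\|\mathcal A^*(\xi)\|$. Finally, we treat exact second-order critical points and do not prove iteration bounds for any particular algorithm.
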